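# Globally optimal passivation via an exact penalty on low-rank KYP factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KLAP method of Nicodemus, Voigt, Gugercin, and Unger passivates a linear time-invariant system with $n$ states and $m$ ports by unconstrained optimization over an $n\times m$ factor of the Kalman–Yakubovich–Popov (KYP) inequality. This problem can have non-global local minimizers. We show that two additional columns and one polynomial penalty term remove all of them without changing the optimal system. For every admissible feedthrough term, singular or not, and every positive penalty weight, each second-order critical point of the new objective yields the $\mathcal H_2$-optimal passive system. A gradient evaluation still requires two Lyapunov solves. We also bound the optimality gap at approximate critical points, which gives a polynomial iteration bound for a local method. With $2m+1$ columns, every local minimizer is global for any convex distance, including the $\mathcal H_\infty$-distance. Examples show that neither the penalty nor one of the two additional columns can be omitted. One of them disproves the earlier assertion that KLAP has only global minimizers when the feedthrough vanishes.

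**Keywords:** passivity enforcement, KYP lemma, low-rank factorization, exact penalty, global optimality

## 1. Introduction

Models produced by identification or model reduction often fail to be passive, even if the underlying device is. A common remedy is to correct the output matrix. Let
$$
\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1.1}
$$
be a real system with $n$ states, $m$ inputs, and $m$ outputs. Throughout, $A$ is Hurwitz, $(A,B)$ is controllable, and $R:=D+D^{\mathsf T}\succeq0$. Without the last condition, no output matrix makes the system passive.

Let $\mathcal C$ be the set of all $\widehat C\in\mathbb R^{m\times n}$ for which $(A,B,\widehat C,D)$ is passive. We study the problem
$$
\min_{\widehat C\in\mathcal C} f(\widehat C) \tag{1.2}
$$
for a convex function $f\colon\mathbb R^{m\times n}\to\mathbb R$. The principal example is the squared $\mathcal H_2$-distance to (1.1),
$$
f(\widehat C)=\operatorname{tr}\big((\widehat C-C)\mathcal P(\widehat C-C)^{\mathsf T}\big), \tag{1.3}
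$$
where $\mathcal P$ is the controllability Gramian. For this choice, (1.2) has a unique solution $\widehat C^\star$ [14, Thm. 3.4].

The KLAP method [14] writes the elements of $\mathcal C$ as $\widehat C(L)$ with $L\in\mathbb R^{n\times m}$ and minimizes $\mathcal J(L):=f(\widehat C(L))$. This avoids the $O(n^2)$ unknowns of a semidefinite program, but convexity is lost. For $R\ne0$, a non-global local minimizer is exhibited in [14], and a test and a restart heuristic are proposed for $R\succ0$. For $R=0$, [14, Prop. 3.7] asserts that all local minimizers are global.

We instead take $L\in\mathbb R^{n\times(m+2)}$, denote its last column by $z$, and minimize
$$
\mathcal F(L):=f(\widehat C(L))+\mu\,\|z\|_{\mathrm F}^4\,\operatorname{tr}X(L),\qquad\mu>0. \tag{1.4}
$$
Here $X(L)$ is the storage matrix that KLAP already computes when it evaluates $\widehat C(L)$. We prove the following results.

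1. For every $R\succeq0$, every $\mu>0$, and every convex $f\in C^2$, each second-order critical point of $\mathcal F$ has $z=0$ and solves (1.2) exactly (Theorem 3.1). No genericity or strict passivity assumption is made.
2. For the $\mathcal H_2$-distance, the optimality gap is $O(\gamma+\delta^{2/5})$ if the gradient has norm $\delta$ and the Hessian is bounded below by $-\gamma$. The constant is polynomial in the size and conditioning of the data (Theorem 3.6). A regularized Newton method started at $L=0$ therefore reaches accuracy $\eta$ in $O(\eta^{-11/4})$ steps (Corollary 3.7).
3. If $z$ is a block of $m$ columns, every local minimizer solves (1.2) even for nonsmooth $f$ (Theorem 3.8). This covers $\mathcal H_\infty$-optimal passivation, which [14] leaves for future work.
4. The assertion [14, Prop. 3.7] is false. Theorem 3.1 fails with one column fewer, and without the penalty no number of columns depending only on $m$ suffices (Section 4).

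### 1.1. Literature review and state-of-the-art

Passivation methods are surveyed in [8]. Convex formulations based on the KYP lemma, such as [7], find the global optimum but work with full matrix variables. KLAP can be viewed as a Burer–Monteiro factorization [4, 5] of such a formulation.

For these factorizations, rank-deficient second-order critical points are known to be optimal [5, 9]; see [12] for a general framework. The general theory guarantees rank deficiency for generic or randomly perturbed costs once the number of columns is of the order of the square root of the number of constraints [1, 3, 6]. In our setting this means order $\sqrt{nm}$ columns. The papers [1, 6] also treat approximate critical points.

The closest results with a number of columns independent of $n$ concern sums of squares. Legat, Yuan, and Parrilo [11] prove that fitting a scalar univariate polynomial by two squares produces no spurious second-order critical points. Blekherman, Sinn, Velasco, and Zhang [2] show that this fails for univariate matrix polynomials, where spurious local minimizers occur on the boundary of the cone. The same obstruction arises for multiport systems (Section 4.2), and the penalty in (1.4) overcomes it. In a different control problem, Zheng and Tang [16] use additional controller states to expose negative curvature of the LQG cost.

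Besides the rank-deficiency argument, we use two classical ideas. The first is that minimizing the storage selects a low-rank solution of the KYP inequality [15]. The second is the Chandrasekhar factorization of the Riccati differential equation [10], of which Lemma 3.3 is an infinitesimal version that allows singular $R$. To our knowledge, the objective (1.4) and the guarantees above are new.

### 1.2. Organization of the manuscript

Section 2 extends the KLAP parameterization to wider factors. Section 3 contains the three main theorems. Section 4 gives the counterexamples, and Section 5 lists open questions.

### 1.3. Notation

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ denote the Frobenius inner product and norm, also on pairs of matrices. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $M^+$ is the Moore–Penrose inverse of $M$. A *second-order critical point* is a point with zero gradient and positive semidefinite Hessian.

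## 2. Preliminaries and parameterization of passivity

### 2.1. The KYP inequality

For $\xi=(\widehat C,X)\in\mathbb R^{m\times n}\times\mathcal S^n$, define
$$
\mathcal W(\xi):=\begin{bmatrix}-A^{\mathsf T}X-XA&\widehat C^{\mathsf T}-XB\\ \widehat C-B^{\mathsf T}X&R\end{bmatrix}
$$
and
$$
\mathcal K:=\{\xi\mid\mathcal W(\xi)\succeq0\},\qquad \mathcal K_r:=\{\xi\in\mathcal K\mid\operatorname{rank}\mathcal W(\xi)\le r\}.
$$
These sets are closed, and $\mathcal K$ is convex. Since $A$ is Hurwitz, $(\widehat C,X)\in\mathcal K$ implies $X\succeq0$.

**Theorem 2.1** (KYP lemma; [15], see also [14, Sec. 2]). *We have $\widehat C\in\mathcal C$ if and only if $(\widehat C,X)\in\mathcal K$ for some $X$. In that case there is a smallest such $X$ in the semidefinite order, denoted by $X_{\min}(\widehat C)$, and $(\widehat C,X_{\min}(\widehat C))\in\mathcal K_m$.*

The rank statement is often formulated only for $R\succ0$. The singular case follows by a limit. The minimal solutions for $R+\kappa I$ are positive semidefinite and lie below every solution for $R$. Any accumulation point as $\kappa\downarrow0$ is thus a minimal solution for $R$ and satisfies the rank bound.

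### 2.2. Parameterization with additional columns

Let $\mathcal L(X):=A^{\mathsf T}X+XA$. For any matrix $L$ with $n$ rows, put
$$
X(L):=-\mathcal L^{-1}(LL^{\mathsf T})\succeq0,\qquad\mathcal T(L):=\operatorname{tr}X(L).
$$
Taking traces in the Lyapunov equation gives
$$
\|L\|_{\mathrm F}^2=-2\operatorname{tr}(AX(L))\le2\|A\|\,\mathcal T(L). \tag{2.1}
$$
If $L$ has $r\ge m$ columns, let $M:=[R^{1/2},\,0]\in\mathbb R^{m\times r}$ and
$$
\widehat C(L):=B^{\mathsf T}X(L)+ML^{\mathsf T},\qquad\Psi(L):=(\widehat C(L),X(L)).
$$
The width of $M$ always matches that of $L$. The case $r=m$ is the parameterization of [14]. By construction,
$$
\mathcal W(\Psi(L))=\begin{bmatrix}L\\M\end{bmatrix}\begin{bmatrix}L\\M\end{bmatrix}^{\mathsf T}. \tag{2.2}
$$
Appending a column or a block of columns $z$ has the effect
$$
\Psi([L,\sqrt\theta\,z])=\Psi(L)+\theta\Delta(z),\qquad\Delta(z):=(B^{\mathsf T}X(z),X(z)),\quad\theta\ge0. \tag{2.3}
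$$

**Lemma 2.2.** *Let $r\ge m$.*

1. *We have $\Psi(\mathbb R^{n\times r})=\mathcal K_r$. In particular, $\widehat C(\mathbb R^{n\times r})=\mathcal C$.*
2. *Let $L\in\mathbb R^{n\times r}$, and let $\xi_k\in\mathcal K_r$ converge to $\Psi(L)$. Then, along a subsequence, $\xi_k=\Psi(L_k)$ with $L_k\to L$.*

*Proof.* Two matrices $S,S'$ of equal size with $SS^{\mathsf T}=S'S'^{\mathsf T}$ differ by an orthogonal right factor. We use this twice.

By (2.2), $\Psi$ maps into $\mathcal K_r$. Conversely, for $\xi\in\mathcal K_r$, factor $\mathcal W(\xi)$ as in (2.2) with some blocks $L',M'$ having $r$ columns. Since $M'M'^{\mathsf T}=R$, there is an orthogonal $U$ with $M'U=M$. Then $\xi=\Psi(L'U)$. Theorem 2.1 gives the statement about $\mathcal C$.

For the second claim, choose preimages $L_k'$ of $\xi_k$. They are bounded by (2.1), so a subsequence converges to some $L'$ with $\Psi(L')=\Psi(L)$. By (2.2), there is an orthogonal $U$ with $L'U=L$ and $MU=M$. Set $L_k:=L_k'U$. ∎

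## 3. Globally optimal passivation

### 3.1. Reformulation of the optimization problem and its critical points

The following theorem is our main result.

**Theorem 3.1.** *Let $f$ be convex and twice continuously differentiable, and let $\mu>0$. Define $\mathcal F$ by (1.4) for $L=[N,z]$ with $N\in\mathbb R^{n\times(m+1)}$ and $z\in\mathbb R^n$. The following statements are equivalent.*

1. *$L$ is a second-order critical point of $\mathcal F$.*
2. *$L$ is a global minimizer of $\mathcal F$.*
3. *$z=0$ and $\widehat C(L)$ solves (1.2).*

*Every solution of (1.2) arises in this way.*

The two additional columns have different roles. As long as $z\ne0$, the storage is penalized, and this forces the block $N$ to be globally optimal for the given $z$. At such an $N$, shrinking $z$ decreases the objective. We prepare the proof with three auxiliary results.

**Lemma 3.2.** *Let $h\in C^2(\mathbb R^{m\times n}\times\mathcal S^n)$, $H:=h\circ\Psi$, and $L\in\mathbb R^{n\times r}$ with $r\ge m$. Write $\nabla h(\Psi(L))=(2E,Q)$, and let $Z\in\mathcal S^n$ solve*
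$$
AZ+ZA^{\mathsf T}+BE+E^{\mathsf T}B^{\mathsf T}+Q=0. \tag{3.1}
$$
*Then $\nabla H(L)=2(ZL+E^{\mathsf T}M)$, and for all $V\in\mathbb R^{n\times r}$,*
$$
\langle\nabla h(\Psi(L)),\Psi(L+V)-\Psi(L)\rangle=\langle\nabla H(L),V\rangle+\operatorname{tr}(V^{\mathsf T}ZV), \tag{3.2}
$$
$$
\nabla^2H(L)[V,V]=2\operatorname{tr}(V^{\mathsf T}ZV)+\nabla^2h(\Psi(L))[\Psi'(L)V,\Psi'(L)V]. \tag{3.3}
$$

*Proof.* Put $Y:=X(L+V)-X(L)$. The left-hand side of (3.2) equals
$$
\langle BE+E^{\mathsf T}B^{\mathsf T}+Q,Y\rangle+2\langle E,MV^{\mathsf T}\rangle=-\langle Z,\mathcal L(Y)\rangle+2\langle E^{\mathsf T}M,V\rangle.
$$
Since $-\mathcal L(Y)=LV^{\mathsf T}+VL^{\mathsf T}+VV^{\mathsf T}$, this is $2\langle ZL+E^{\mathsf T}M,V\rangle+\operatorname{tr}(V^{\mathsf T}ZV)$. All claims now follow from the second-order Taylor expansion of $h$. ∎

For the distance (1.3), the gradient formula is [14, Thm. 3.2]. We also record that if $Mc=0$ and $u\in\mathbb R^n$, then
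$$
\Psi'(L)(uc^{\mathsf T})=(B^{\mathsf T}Y,Y),\qquad Y=-\mathcal L^{-1}\big((Lc)u^{\mathsf T}+u(Lc)^{\mathsf T}\big). \tag{3.4}
$$

With one additional column, there is a direction that lowers the storage and keeps the output matrix fixed to first order.

**Lemma 3.3.** *Let $L\in\mathbb R^{n\times r}$ with $r\ge m+1$. There are a unit vector $c\in\ker M$ and a matrix $V_0\in\mathbb R^{n\times r}$ such that, with $y:=Lc$,*
$$
\Psi'(L)V_0=(0,-yy^{\mathsf T}),\qquad\|V_0\|_{\mathrm F}\le\big(\|A\|+2\|L\|\|M^+\|\|B\|\big)\|y\|.
$$

*Proof.* Let $\rho:=\operatorname{rank}M$. The kernel of $M$ has dimension $r-\rho>m-\rho$, whereas the requirement $B^{\mathsf T}Lc\in\operatorname{im}M$ consists of $m-\rho$ linear conditions. Hence some unit vector $c\in\ker M$ satisfies it. Put $w:=M^+B^{\mathsf T}y$, so that $Mw=B^{\mathsf T}y$, and define
$$
V_0:=(A^{\mathsf T}y-Lw)c^{\mathsf T}+yw^{\mathsf T}.
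$$
The terms containing $w$ cancel in $LV_0^{\mathsf T}+V_0L^{\mathsf T}$, which therefore equals $\mathcal L(yy^{\mathsf T})$. Consequently,
$$
X'(L)V_0=-yy^{\mathsf T},\qquad \widehat C'(L)V_0=-B^{\mathsf T}yy^{\mathsf T}+Mwy^{\mathsf T}=0.
$$
The norm bound follows from $\|w\|\le\|M^+\|\|B\|\|y\|$ and $\|y\|\le\|L\|$. ∎

**Proposition 3.4.** *In the setting of Lemma 3.2, let $h$ be convex and let $L$ be a second-order critical point of $H$. Assume one of the following conditions.*

- *(a) There is a unit vector $c$ with $Lc=0$ and $Mc=0$.*
- *(b) We have $r\ge m+1$ and $Q\succ0$.*

*Then $\Psi(L)$ minimizes $h$ over $\mathcal K$.*

*Proof.* Under (b), Lemma 3.3 gives $0=\langle\nabla H(L),V_0\rangle=-y^{\mathsf T}Qy$. Thus $y=0$, and (a) holds.

Under (a), we use the rank-deficiency argument of [5, 9]. By (3.4), $\Psi'(L)(uc^{\mathsf T})=0$ for every $u$. Hence (3.3) yields $Z\succeq0$. Append zero columns to $L$ and $M$ until there are at least $n+m$ columns. This changes neither $\Psi(L)$ nor $Z$, and $ZL+E^{\mathsf T}M$ remains zero. By Lemma 2.2, every $\xi\in\mathcal K$ now has the form $\Psi(L+V)$. Therefore (3.2) gives
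$$
\langle\nabla h(\Psi(L)),\xi-\Psi(L)\rangle\ge0\qquad\text{for all }\xi\in\mathcal K.
$$
Since $h$ is convex, the claim follows. ∎

*Proof of Theorem 3.1.* The penalty is nonnegative and $\widehat C(L)\in\mathcal C$ for every $L$. Hence the third statement implies the second, which implies the first. The final assertion follows from Lemma 2.2.

Let $L=[N,z]$ be second-order critical, and suppose that $z\ne0$. Set
$$
\varepsilon:=\mu\|z\|^4,\qquad g(\widehat C,X):=f(\widehat C)+\varepsilon\operatorname{tr}X. \tag{3.5}
$$
With $z$ held fixed, $\mathcal F([\,\cdot\,,z])=h\circ\Psi$ for the convex function $h:=g(\,\cdot+\Delta(z))$. The block $N$ is second-order critical for this function, and $Q=\varepsilon I\succ0$. By Proposition 3.4(b), $\Psi(N)$ minimizes $h$ over $\mathcal K$. By (2.3), $\Psi(N)+\theta\Delta(z)\in\mathcal K$ for all $\theta\ge0$. It follows that
$$
\langle\nabla g(\Psi(L)),\Delta(z)\rangle\ge0.
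$$
On the other hand,
$$
\mathcal F([N,\sqrt\theta\,z])=f\big(\widehat C(N)+\theta B^{\mathsf T}X(z)\big)+\varepsilon\theta^2\big(\mathcal T(N)+\theta\,\mathcal T(z)\big).
$$
The derivative of this expression at $\theta=1$ is
$$
\langle\nabla g(\Psi(L)),\Delta(z)\rangle+2\varepsilon\mathcal T(L).
$$
It is positive by (2.1), which contradicts $\nabla\mathcal F(L)=0$.

Thus $z=0$. The gradient and Hessian of the penalty vanish at $L$, so $L$ is second-order critical for $f\circ\widehat C$. Proposition 3.4(a), with $c$ the last unit vector and $h(\widehat C,X)=f(\widehat C)$, shows that $\widehat C(L)$ solves (1.2). ∎

**Remark 3.5.** For the distance (1.3), $\mathcal F$ is a polynomial of degree six. With $e$ the last unit vector of $\mathbb R^{m+2}$,
$$
\nabla\mathcal F(L)=2(ZL+E^{\mathsf T}M)+4\mu\|z\|^2\mathcal T(L)\,ze^{\mathsf T}, \tag{3.6}
$$
where $E=(\widehat C(L)-C)\mathcal P$ and $Z$ solves (3.1) with $Q=\mu\|z\|^4I$. As in KLAP, the value and the gradient require one Lyapunov solve for $X(L)$ and one for $Z$, and every $L$ represents a passive system.

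### 3.2. Approximate critical points and iteration complexity

Numerical methods satisfy the optimality conditions only approximately, so we now make Theorem 3.1 quantitative for the distance (1.3). We choose state coordinates with $\mathcal P=I$. Then
$$
A+A^{\mathsf T}+BB^{\mathsf T}=0,\qquad f(\widehat C)=\|\widehat C-C\|_{\mathrm F}^2. \tag{3.7}
$$
In particular, $\|B\|^2\le2\|A\|$. With $\tau:=\int_0^\infty\|\mathrm e^{At}\|^2\,\mathrm dt$, we also have $\|\mathcal L^{-1}(Y)\|_{\mathrm F}\le\tau\|Y\|_{\mathrm F}$. Let $\Lambda\ge2$ be an upper bound for
$$
n,\quad m,\quad\|A\|,\quad\tau,\quad\|C\|_{\mathrm F},\quad\|M\|,\quad\|M^+\|,\quad\mu,\quad\mu^{-1}.
$$
We write $a\lesssim b$ if $a\le\Lambda^pb$ for an absolute constant $p$. Finally, put
$$
f^\star:=f(\widehat C^\star),\qquad\delta(L):=\|\nabla\mathcal F(L)\|_{\mathrm F},\qquad\gamma(L):=\max\{0,-\lambda_{\min}(\nabla^2\mathcal F(L))\}.
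$$

**Theorem 3.6.** *Every $L\in\mathbb R^{n\times(m+2)}$ with $\mathcal F(L)\le\Lambda^2$ satisfies $\|L\|_{\mathrm F}\lesssim1$ and*
$$
\|\widehat C(L)-\widehat C^\star\|_{\mathrm F}^2\le\mathcal F(L)-f^\star\lesssim\gamma(L)+\delta(L)^{2/5}.
$$

The left-hand side is the squared $\mathcal H_2$-distance to the optimal passive system.

*Proof.* Since $\widehat C^\star$ is the projection of $C$ onto the convex set $\mathcal C$, we have $\|\widehat C-\widehat C^\star\|_{\mathrm F}^2\le f(\widehat C)-f^\star$ for all $\widehat C\in\mathcal C$. This gives the first inequality.

For the rest, abbreviate $\delta=\delta(L)$, $\gamma=\gamma(L)$, and $\zeta:=\|z\|^2$. Define $\varepsilon=\mu\zeta^2$ and $g$ by (3.5), and regard $\varepsilon$ as a constant. Let $H:=g\circ\Psi$, let $Z$ be the corresponding matrix from Lemma 3.2, and put $\nu:=\max\{0,-\lambda_{\min}(Z)\}$.

*Step 1: a priori bounds.* Write $\Psi(L)=(\widehat C,X)$. By (3.7),
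$$
0\preceq[I,B]\,\mathcal W(\widehat C,X)\,[I,B]^{\mathsf T}=AX+XA^{\mathsf T}+B\widehat C+\widehat C^{\mathsf T}B^{\mathsf T}+BRB^{\mathsf T}.
$$
Take the inner product with $\Pi:=-\mathcal L^{-1}(I)$, which satisfies $0\preceq\Pi\preceq\tau I$. Since $\|\widehat C\|_{\mathrm F}\le2\Lambda$, we obtain
$$
\mathcal T(L)\le2\operatorname{tr}(\Pi B\widehat C)+\operatorname{tr}(\Pi BRB^{\mathsf T})\lesssim1.
$$
By (2.1) and (3.6), also $\|L\|_{\mathrm F},\zeta,\delta\lesssim1$. The same bounds hold at a global minimizer $L^\star$, because $\mathcal F(L^\star)\le\mathcal F(0)\le\Lambda^2$.

*Step 2: two bounds on $\nu$.* We claim that
$$
\nu\lesssim\gamma+\zeta,\qquad\text{and}\qquad\nu\lesssim\gamma+\delta^2\zeta^{-4}\quad\text{if }\zeta>0. \tag{3.8}
$$
We may assume $\nu>0$. Let $u$ be a unit vector with $Zu=-\nu u$. For every unit vector $c\in\ker M$, (3.3) and (3.4) give
$$
\nabla^2H(L)[uc^{\mathsf T},uc^{\mathsf T}]\le-2\nu+8\tau^2\|B\|^2\|Lc\|^2. \tag{3.9}
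$$

First take $c=e$, so that $\|Lc\|^2=\zeta$. Along $L+\theta ue^{\mathsf T}$, the difference $\mathcal F-H$ equals
$$
\mu\big(\|z+\theta u\|^4-\zeta^2\big)\,\mathcal T(L+\theta ue^{\mathsf T}).
$$
At $\theta=0$, the first two derivatives of $\|z+\theta u\|^4$ are bounded in modulus by $4\zeta^{3/2}$ and $12\zeta$. The first derivative of the last factor is bounded by $2\tau\zeta^{1/2}$. Therefore
$$
-\gamma\le-2\nu+8\tau^2\|B\|^2\zeta+12\mu\zeta\,\mathcal T(L)+16\mu\tau\zeta^2,
$$
which proves the first bound.

For the second bound, apply Lemma 3.3 to $N$, and extend $c$ and $V_0$ by a zero entry and a zero column. The functions $\mathcal F$ and $H$ agree along directions that leave $z$ fixed. Thus
$$
\varepsilon\|y\|^2=-\langle\nabla\mathcal F(L),V_0\rangle\lesssim\delta\|y\|,
$$
and so $\|Lc\|=\|y\|\lesssim\delta\zeta^{-2}$. For this $c$, the left-hand side of (3.9) is at least $-\gamma$. This proves (3.8).

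*Step 3: a bound on $\nu+\varepsilon$.* If $\zeta\le\delta^{2/5}$, then $\varepsilon\lesssim\zeta$ and the first bound in (3.8) give
$$
\nu+\varepsilon\lesssim\gamma+\delta^{2/5}. \tag{3.10}
$$
If $\zeta>\delta^{2/5}$, the second bound gives $\nu\lesssim\gamma+\delta^{2/5}$. By (3.6) and $Me=0$,
$$
4\varepsilon\mathcal T(L)=\langle\nabla\mathcal F(L),ze^{\mathsf T}\rangle-2z^{\mathsf T}Zz\le\delta\zeta^{1/2}+2\nu\zeta.
$$
Since $\zeta\le2\|A\|\mathcal T(L)$, it follows that $\varepsilon\lesssim\delta\zeta^{-1/2}+\nu\le\delta^{4/5}+\nu$. As $\delta\lesssim1$, (3.10) holds in this case too.

*Step 4: the gap.* Let $V:=L^\star-L$. The last column of $L^\star$ is zero, so $Ve=-z$, and (3.6) gives
$$
\langle\nabla H(L),V\rangle=\langle\nabla\mathcal F(L),V\rangle+4\varepsilon\mathcal T(L)\ge-\delta\|V\|_{\mathrm F}.
$$
Moreover, $H(L)=\mathcal F(L)$ and $H(L^\star)=f^\star+\varepsilon\mathcal T(L^\star)$. Convexity of $g$ and (3.2) imply
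$$
\mathcal F(L)-f^\star\le\varepsilon\mathcal T(L^\star)+\delta\|V\|_{\mathrm F}+\nu\|V\|_{\mathrm F}^2.
$$
Step 1 and (3.10) complete the proof. ∎

To obtain an iteration bound, consider the cubically regularized Newton method of Nesterov and Polyak [13]. It sets $L_{k+1}=L_k+V_k$, where $V_k$ globally minimizes
$$
\langle\nabla\mathcal F(L_k),V\rangle+\tfrac12\nabla^2\mathcal F(L_k)[V,V]+\tfrac\sigma6\|V\|_{\mathrm F}^3.
$$
Suppose that the Hessian is $\sigma$-Lipschitz on a closed convex set whose interior contains $\{\mathcal F\le\mathcal F(L_0)\}$. Then [13, Lems. 2–5] give
$$
\mathcal F(L_k)-\mathcal F(L_{k+1})\ge\tfrac\sigma{12}\|V_k\|_{\mathrm F}^3,\qquad\delta(L_{k+1})\le\sigma\|V_k\|_{\mathrm F}^2,\qquad\gamma(L_{k+1})\le\tfrac32\sigma\|V_k\|_{\mathrm F}. \tag{3.11}
$$
By Theorem 3.6, $\{\mathcal F\le\Lambda^2\}$ lies in the interior of a ball of radius $\lesssim1$ about the origin. The third derivative of the polynomial $\mathcal F$ has norm $\lesssim1$ on that ball. We can therefore fix an admissible $\sigma$ with $1\le\sigma\lesssim1$.

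**Corollary 3.7.** *Let $\mathcal F(L_0)\le\Lambda^2$, which holds for $L_0=0$, and let $0<\eta\le1$. Then $\mathcal F(L_k)-f^\star\le\eta$ after $k\lesssim\eta^{-11/4}$ steps.*

*Proof.* The gaps $d_k:=\mathcal F(L_k)-f^\star$ are nonincreasing, and $\|V_k\|_{\mathrm F}\lesssim1$ by (3.11). Theorem 3.6 and (3.11) give $d_{k+1}\lesssim\|V_k\|_{\mathrm F}^{4/5}$, and hence
$$
d_{k+1}^{15/4}\lesssim d_k-d_{k+1}.
$$
For $a>0$, the number of indices with $d_k\in(a,2a]$ is thus $\lesssim1+a^{-11/4}$. Summing over $a=2^j\eta\le\Lambda^2$, $j\ge0$, proves the claim. ∎

### 3.3. Nonsmooth distances

The $\mathcal H_\infty$-distance $f(\widehat C)=\sup_{\omega\in\mathbb R}\|(\widehat C-C)(\mathrm i\omega I-A)^{-1}B\|$ is convex but not differentiable. The objective (1.4) also handles this case if $z$ is widened to $m$ columns.

**Theorem 3.8.** *Let $f\colon\mathbb R^{m\times n}\to\mathbb R$ be convex, and let $\mu>0$. Define $\mathcal F$ by (1.4) for $L=[N,z]$ with $N\in\mathbb R^{n\times(m+1)}$ and $z\in\mathbb R^{n\times m}$. Then $L$ is a local minimizer of $\mathcal F$ if and only if $z=0$ and $\widehat C(L)$ solves (1.2). In particular, all local minimizers are global.*

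We first treat a constant penalty weight.

**Proposition 3.9.** *Let $f$ be convex, $\varepsilon>0$, and $g(\widehat C,X):=f(\widehat C)+\varepsilon\operatorname{tr}X$. If $N\in\mathbb R^{n\times(m+1)}$ is a local minimizer of $g\circ\Psi$, then $\Psi(N)$ minimizes $g$ over $\mathcal K$.*

*Proof.* Put $\xi_0=(\widehat C_0,X_0):=\Psi(N)$. By the second part of Lemma 2.2, $\xi_0$ minimizes $g$ over $\mathcal K_{m+1}\cap\mathcal B$ for some closed ball $\mathcal B$ centered at $\xi_0$. Mollification provides smooth convex functions $f_k$ that converge to $f$ uniformly on compact sets. Let $\xi_k=(\widehat C_k,X_k)$ minimize
$$
h_k(\xi):=f_k(\widehat C)+\varepsilon\operatorname{tr}X+\|\xi-\xi_0\|_{\mathrm F}^2
$$
over the compact set $\mathcal K_{m+1}\cap\mathcal B$. The limit function has $\xi_0$ as its only minimizer on this set, so $\xi_k\to\xi_0$.

For large $k$, the point $\xi_k$ is interior to $\mathcal B$. Any preimage of $\xi_k$ in $\mathbb R^{n\times(m+1)}$ is then a local minimizer of $h_k\circ\Psi$. Also, $Q=\varepsilon I+2(X_k-X_0)\succ0$ for large $k$. By Proposition 3.4(b), $\xi_k$ minimizes $h_k$ over $\mathcal K$. Passing to the limit gives
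$$
g(\xi_0)\le g(\xi)+\|\xi-\xi_0\|_{\mathrm F}^2\qquad\text{for all }\xi\in\mathcal K.
$$
Replace $\xi$ by $\xi_0+\theta(\xi-\xi_0)$, use convexity of $g$, divide by $\theta$, and let $\theta\downarrow0$. This yields $g(\xi_0)\le g(\xi)$. ∎

*Proof of Theorem 3.8.* A point with $z=0$ that solves (1.2) is clearly a global minimizer. Conversely, let $L=[N,z]$ be a local minimizer.

Suppose that $z\ne0$, and write $\Psi(N)=(\widehat C_0,X_0)$. Apply Proposition 3.9 to $f(\,\cdot+B^{\mathsf T}X(z))$ with $\varepsilon=\mu\|z\|_{\mathrm F}^4$. It gives $\operatorname{tr}X_0\le\operatorname{tr}X_{\min}(\widehat C_0)$, and hence $X_0=X_{\min}(\widehat C_0)$. For $0<\theta<1$, put
$$
\widehat C_\theta:=\widehat C_0+\theta B^{\mathsf T}X(z),\qquad X_\theta:=X_{\min}(\widehat C_\theta).
$$
By (2.3), $X_\theta$ exists and $0\preceq X_\theta\preceq X_0+\theta X(z)$. Every accumulation point of $X_\theta$ as $\theta\downarrow0$ solves the KYP inequality for $\widehat C_0$ and lies below $X_0$. Thus $X_\theta\to X_0$.

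By Theorem 2.1 and Lemma 2.2, along a sequence $\theta\downarrow0$ there are matrices $N_\theta\to N$ with $\Psi(N_\theta)=(\widehat C_\theta,X_\theta)$. Then $L_\theta:=[N_\theta,\sqrt{1-\theta}\,z]$ satisfies
$$
L_\theta\to L,\qquad\widehat C(L_\theta)=\widehat C(L),\qquad\mathcal T(L_\theta)\le\mathcal T(L).
$$
The penalty at $L_\theta$ is at most $(1-\theta)^2$ times the positive penalty at $L$. This contradicts local minimality, so $z=0$.

Now write $N=[N_1,\ell]$ with $N_1\in\mathbb R^{n\times m}$, and let $S\in\mathbb R^{n\times m}$ be arbitrary. The matrices
$$
\widetilde L_\theta:=\big[(1-\theta)N_1+\theta S,\ \ \sqrt{1-\theta}\,\ell,\ \ \sqrt{\theta(1-\theta)}\,(S-N_1)\big]
$$
converge to $L$ as $\theta\downarrow0$. They satisfy $\widetilde L_\theta\widetilde L_\theta^{\mathsf T}=(1-\theta)LL^{\mathsf T}+\theta SS^{\mathsf T}$. Since $M$ acts only on the first block, $\widehat C(\widetilde L_\theta)=(1-\theta)\widehat C(L)+\theta\widehat C(S)$. For small $\theta$, convexity gives
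$$
0\le\mathcal F(\widetilde L_\theta)-\mathcal F(L)\le\theta\big(f(\widehat C(S))-f(\widehat C(L))\big)+O(\theta^2).
$$
Hence $f(\widehat C(L))\le f(\widehat C(S))$. By Lemma 2.2, $\widehat C(S)$ ranges over all of $\mathcal C$. ∎

## 4. Examples

Both examples have $D=0$, use the $\mathcal H_2$-distance, and satisfy (3.7). The unpenalized objective is thus $\mathcal J(L)=\|\widehat C(L)-C\|_{\mathrm F}^2$. All computations are exact.

### 4.1. The additional columns are needed

Let
$$
A=\frac12\begin{bmatrix}-1&1&0\\-1&0&1\\0&-1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad C=\begin{bmatrix}85&4&-9\end{bmatrix}.
$$
The pair $(A,B)$ is controllable and satisfies (3.7), so $A$ is Hurwitz. For $L=[l_1,l_2,l_3]^{\mathsf T}$, the Lyapunov equation for $X(L)$ contains the equations
$$
X_{23}=-l_3^2,\quad X_{12}-X_{23}=-l_2^2,\quad X_{11}+X_{12}=l_1^2,\quad X_{12}-X_{13}-X_{23}=-2l_1l_3.
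$$
Therefore
$$
\widehat C(L)=\big[\,l_1^2+l_2^2+l_3^2,\ \ -l_2^2-l_3^2,\ \ 2l_1l_3-l_2^2\,\big].
$$
The second entry is never positive, so the given system is not passive.

At $\check L=[2,0,-6]^{\mathsf T}$ we have $E=\widehat C(\check L)-C=[-45,-40,-15]$. By (3.2), the matrix $Z$ satisfies
$$
v^{\mathsf T}Zv=2\langle E,\widehat C(v)\rangle=20v_2^2-10(3v_1+v_3)^2.
$$
Hence $\nabla\mathcal J(\check L)=2Z\check L=0$. Furthermore, $\widehat C'(\check L)v=[4v_1-12v_3,\ 12v_3,\ -12v_1+4v_3]$, and (3.3) gives
$$
\tfrac12\nabla^2\mathcal J(\check L)[v,v]=70v_1^2-252v_1v_3+294v_3^2+20v_2^2.
$$
This form is positive definite because $70\cdot294>126^2$. So $\check L$ is a strict local minimizer. It is not global, since
$$
\mathcal J(\check L)=3850,\qquad\mathcal J([9,0,0]^{\mathsf T})=113.
$$
This disproves [14, Prop. 3.7]. The argument given there factors a convex combination of two matrices $LL^{\mathsf T}$ with $m$ columns, but such a combination can have rank $2m$.

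The example also shows that Theorem 3.1 fails if $N$ has only $m$ columns. Minimize the resulting $\mathcal F$ over a small closed ball about $[\check L,0]\in\mathbb R^{3\times2}$. By (2.1), the penalty is at least $\mu\|z\|^6/(2\|A\|)$, so the last columns of the minimizers tend to zero as $\mu\to\infty$. Since $\check L$ is a strict local minimizer of $\mathcal J$, the minimizers converge to $[\check L,0]$. For large $\mu$ they are interior to the ball, and hence they are local minimizers with value greater than $113$.

### 4.2. The penalty is needed

The following construction is a state-space counterpart of the boundary phenomenon in [2]. Fix any number of columns $r\ge2$. Let $(A_1,b)$ be a controllable single-input pair of order $r$ with $A_1+A_1^{\mathsf T}+bb^{\mathsf T}=0$, and consider the two-port system with
$$
A=\operatorname{diag}(A_1,-\tfrac12),\qquad B=\operatorname{diag}(b,1).
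$$
Put $S_0:=I-2A_1^{\mathsf T}$. For $S\in\mathbb R^{r\times r}$, let $X_1(S)$ solve $A_1^{\mathsf T}X_1+X_1A_1=-SS^{\mathsf T}$. Solving the Lyapunov equation blockwise gives, for $\ell\in\mathbb R^r$,
$$
\widehat C\left(\begin{bmatrix}S\\\ell^{\mathsf T}\end{bmatrix}\right)=\begin{bmatrix}b^{\mathsf T}X_1(S)&b^{\mathsf T}x\\x^{\mathsf T}&\|\ell\|^2\end{bmatrix},\qquad x:=2S_0^{-1}S\ell.
$$
Choose
$$
C:=\begin{bmatrix}b^{\mathsf T}X_1(S_0)&1\\-b^{\mathsf T}&1\end{bmatrix}.
$$
The terms linear in $x$ cancel in the objective, and we obtain
$$
\mathcal J=1+\|b\|^2+\|b^{\mathsf T}(X_1(S)-X_1(S_0))\|^2+(b^{\mathsf T}x)^2+\|x\|^2+(\|\ell\|^2-1)^2.
$$
This is always positive, so the given system is not passive.

For $S$ near $S_0$, we have $\|x\|^2\ge2\|\ell\|^2$ and hence $\mathcal J\ge2+\|b\|^2$. Equality holds at $(S,\ell)=(S_0,0)$, which is therefore a local minimizer. However, the output matrix
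$$
\widehat C(\operatorname{diag}(S_0,1))=\operatorname{diag}(b^{\mathsf T}X_1(S_0),1)\in\mathcal C
$$
has objective value $1+\|b\|^2$. By Lemma 2.2, it is also attained with $r$ columns. Thus, already for $m=2$, the unpenalized problem can have non-global local minimizers with $r=n-1$ columns.

## 5. Conclusions

Optimal passivation admits an exact unconstrained formulation in $n(m+2)$ variables in which every second-order critical point is globally optimal, for any feedthrough with $D+D^{\mathsf T}\succeq0$. The formulation keeps the two Lyapunov solves per gradient of KLAP and needs no special initialization or restart. With $n(2m+1)$ variables, the absence of non-global local minimizers extends to all convex distances.

We have not shown that the exponents in Section 3.2 or the width in Theorem 3.8 are optimal. The constants in Section 3.2 also grow when $D+D^{\mathsf T}$ has small nonzero eigenvalues, although Theorems 3.1 and 3.8 are unaffected by this. The practical choice of $\mu$ and a numerical comparison with KLAP remain to be studied.
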